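# Benign and harmful memorization for contrastive learning in the lazy high-dimensional regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning trains a representation to agree across augmented views of the same sample. When views of different samples do not overlap, an expressive model can minimize this objective by giving each sample an arbitrary code. Saunshi et al. (2022) showed that this makes class-agnostic guarantees vacuous, and left open what training selects in a class that contains such solutions. We answer this question for inner-product kernels, with views uniform on the hypercube or the sphere and $d^\ell\ll n\ll d^{\ell+1}$ samples, up to logarithms. With weight decay $\lambda$ and $N$ views per sample, there is a sharp threshold at $n\lambda+1/N\asymp\sqrt{n/d^{\ell+1}}$. Above it, every local minimizer recovers the most invariant polynomials of degree at most $\ell$. This remains true at zero training loss, and even when the population loss is no better than that of a constant. In a window below the threshold, both losses have these same limits, but the representation is uncorrelated with every fixed downstream task. In particular, the ridgeless solution succeeds with two views per sample and can fail with many.

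## 1 Introduction

Self-supervised learning uses unlabeled data to build a representation $F:\mathcal X\to\mathbb R^k$ on which later tasks can be solved by a linear probe. Contrastive methods draw two random views $x,x'$ of one sample, pull their representations together, and keep the coordinates of $F$ decorrelated. Up to an additive constant, the spectral contrastive loss of [HWGM21] is
$$
L(F)=\mathbb E\|F(x)-F(x')\|_2^2+\big\|\mathbb E[F(x)F(x)^{\mathsf T}]-I_k\big\|_{\rm F}^2. \tag{1}
$$
The standard explanation for its success is that views of similar samples overlap, so that a representation with small loss must vary slowly within a class.

Saunshi et al. [SAG+22] observed that in practice the views of different samples are nearly disjoint. They proved that the loss then has minimizers with trivial downstream performance. They also gave a positive result for representations that are linear in a fixed feature map, which helps when the features cannot express the spurious minimizers. They left open the treatment of richer classes and of the training procedure. The difficulty is greatest for overparameterized models, which can memorize a code for each training sample. *If the class contains all these solutions and the training loss is driven to zero, which representation is learned, and is it useful on new inputs?*

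We settle this question for kernel models in high dimension, the usual description of wide networks in the lazy regime [JGH18].

### 1.1 The comparison with supervised learning

For regression with $d^\ell\ll n\ll d^{\ell+1}$ samples, the part of an inner-product kernel of degree above $\ell$ acts on the training set as a multiple of the identity. It absorbs the residuals, while the low-degree part learns the best polynomial approximation of the target [EK10, LR20, GMMM21, MMM22].

Contrastive learning differs in two ways. There are no labels, so the model chooses the values that it memorizes. Also, a feature that is only approximately invariant incurs a loss on every view, whereas a memorized code incurs none. We will see that memorization can account for almost the entire representation on the training set.

### 1.2 Summary of main results

We train on $n$ samples with $N\in\{2,3,\dots,\infty\}$ views each and weight decay $\lambda$. The outcome depends on
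$$
\sigma:=n\lambda+\frac1N\qquad\text{and}\qquad \vartheta:=\sqrt{n/d^{\ell+1}}.
$$
Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of the augmentation operator compressed to polynomials of degree at most $\ell$. We call its leading eigenfunctions the *optimal features*. When they are approximately but not exactly invariant, there are three phases.

| Phase | Range | Training loss | Population loss | Features on new inputs |
|---|---|---|---|---|
| I | $n\lambda\gg1$ | $\sum_{j\le k}(1-a_j^2)$ | $\sum_{j\le k}(1-a_j^2)$ | optimal |
| II | $\vartheta\ll\sigma\ll1$ | $0$ | $k-1$ | optimal |
| III | $\vartheta_-\ll\sigma\ll\vartheta$ | $0$ | $k-1$ | useless |

Here $k-1$ is the loss of the best constant representation, and $\vartheta_-\ll\vartheta$ is defined in Section 3.

**Benign memorization.** The optimal features are recovered whenever $\sigma\gg\vartheta$ (Theorem 1). No overlap between augmentations is required. This includes the ridgeless solution with any bounded number of views.

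**A sharp threshold.** Below $\vartheta$, the best linear probe explains a vanishing fraction of the variance of any fixed task (Theorem 3). There is no logarithmic gap between the two results. Without weight decay, the transition occurs at $N\asymp\sqrt{d^{\ell+1}/n}$ views.

**The losses do not detect the transition.** Phases II and III share the function class, the augmentations, and the limits of both losses (Theorems 2 and 3). No guarantee based on these alone can separate them.

### 1.3 Related work

HaoChen et al. [HWGM21] bound the probe error through the population loss and the connectivity of the augmentation graph. Saunshi et al. [SAG+22] replace that graph by its compression to a given feature space, and HaoChen and Ma [HM23] restrict the partitions that the class can implement. Our class may contain every function. The compression to degree $\ell$ is a conclusion, with $\ell$ set by the sample size.

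The closest setting is that of Cabannes et al. [CKB+23], who study (1) with an RKHS penalty. Their finite-sample guarantees pass through the population objective, so they do not reach Phase II. Kiani et al. [KBC+22] and Simon et al. [SKZ+23] express kernel solutions through eigenvectors of matrices built from the training set, and Ji et al. [JDN+23] analyze linear encoders. Memorization by self-supervised encoders is documented in [WKD+24]. The phrase *benign memorization* comes from [ABNH23], on training with random labels.

Latourelle-Vigeant et al. [LCP+26] showed, for denoising score matching at $n\asymp d$, that the nonlinear part of an inner-product kernel acts on Gaussian clouds around the samples as one offset per sample. Proposition 1 extends this linearization to general augmentations, polynomial sample sizes and finitely many views. Our use of decoupling for kernel matrices follows [Ver12, KRM25].

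### 1.4 Notation and organization

Limits are taken as $d\to\infty$. We write $a\ll b$ for $a/b\to0$ and $a\lesssim b$ for $a=O(b)$. The letter $c$ denotes a positive constant. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where $\mu$ is the law of a view. For operators, $\|\cdot\|$ is the operator norm. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Kernel contrastive learning

### 2.1 Views and downstream tasks

Let $\mathcal X$ be $\{\pm1\}^d$ or the sphere of radius $\sqrt d$ in $\mathbb R^d$, with uniform measure $\mu$. A sample $z$ is drawn from an arbitrary distribution, and its views are drawn independently from a law $A(\cdot\mid z)$ on $\mathcal X$. We assume throughout that a single view has law $\mu$. For two views $x,x'$ of one sample, the *augmentation operator* is defined by
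$$
\langle f,\mathcal Af'\rangle=\mathbb E[f(x)f'(x')].
$$
It satisfies $0\preceq\mathcal A\preceq I$ and $\mathcal A1=1$.

A *task* is a function $g\in L^2(\mu)$ with mean zero and norm one. The probe risk of $F=(f_1,\dots,f_k)$ is
$$
R(F;g):=\operatorname{dist}\big(g,\operatorname{span}\{1,f_1,\dots,f_k\}\big)^2\in[0,1].
$$

### 2.2 The empirical objective and its memorizing optima

Draw independent samples $z_1,\dots,z_n$ and $N$ views of each. Let $\nu_i$ be the uniform law on the views of $z_i$, distinguished by their index. For $N=\infty$, which models fresh augmentations at every step, set $\nu_i=A(\cdot\mid z_i)$. Put $\gamma:=1/(N-1)\in[0,1]$.

Let $\mathcal U=\bigoplus_iL^2_0(\nu_i)$ be the sum of the spaces of mean-zero functions, with norm $\|w\|_n^2=\frac1n\sum_i\int w_i^2\,d\nu_i$. Define the means, the deviations and the empirical second moment by
$$
Sf=\Big(\int f\,d\nu_i\Big)_{i\le n}\in\mathbb R^n,\qquad Df=\Big(f-\int f\,d\nu_i\Big)_{i\le n}\in\mathcal U,
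$$
$$
G(f,f')=\langle Sf,Sf'\rangle_n+\langle Df,Df'\rangle_n.
$$
Averaging the first term of (1) over pairs of distinct views gives
$$
\widehat L(F)=2(1+\gamma)\sum_{j\le k}\|Df_j\|_n^2+\big\|(G(f_j,f_l))_{j,l}-I_k\big\|_{\rm F}^2.
$$
Any $F$ that is constant on the views of each sample and has identity second moment achieves $\widehat L=0$, whatever codes it assigns.

### 2.3 Inner-product kernels and the estimator

Let $\mathcal H$ be the RKHS of $K(x,x')=h(\tau)$, where $\tau:=x^{\mathsf T}x'/d$. The estimator $\widehat F=(f_1,\dots,f_k)$ is any local minimizer over $\mathcal H^k$ of
$$
\widehat L(F)+2\lambda\sum_{j\le k}\|f_j\|_{\mathcal H}^2. \tag{2}
$$
Rotating the output changes neither the losses nor the probe risk. We therefore take $(G(f_j,f_l))_{j,l}$ to be diagonal, with entries $t_1\ge\dots\ge t_k\ge0$.

## 3 The learned representation

The following assumptions hold throughout.

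**Assumption 1 (Polynomial regime).** The integers $k,\ell\ge1$ are fixed, $d^\ell\log^2d\ll n\ll d^{\ell+1}/\log^2d$, and $0<\lambda\ll d^{-\ell}$. The number of views may depend arbitrarily on $d$.

**Assumption 2 (Augmentations).** There are constants $q\in(0,1)$ and $C_0$ such that two views of one sample satisfy $\mathbb E\exp\{d(\tau-q)^2/C_0\}\le2$.

**Assumption 3 (Kernel).** We have $h(\tau)=\sum_j\alpha_j\tau^j$, with fixed summable coefficients $\alpha_j\ge0$ and $\alpha_0,\dots,\alpha_{\ell+1}>0$.

Assumption 2 allows disjoint augmentations and does not require $\mathcal A$ to commute with the kernel. Assumption 3 covers Gaussian and Laplace kernels of bandwidth proportional to $\sqrt d$, and ReLU tangent kernels with at least two hidden layers.

Let $\mathcal P$ be the polynomials of degree at most $\ell$. Let $P_\le$ be the projection onto $\mathcal P$ and $P_>=I-P_\le$. Both are orthogonal in $L^2(\mu)$ and in $\mathcal H$. Denote by $1=a_1\ge a_2\ge\cdots$ the eigenvalues of $P_\le\mathcal AP_\le$ on $\mathcal P$, and by $E_m$ the span of the first $m$ eigenfunctions. Set
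$$
\vartheta_-:=\max\{\vartheta^2,d^{-1/2}\}\log d.
$$
The condition on $n$ in Assumption 1 says exactly that $\vartheta_-\ll\vartheta$. All limits below hold in probability, uniformly over local minimizers.

### 3.1 Linearization of the kernel on the views

Let $K_>$ be the reproducing kernel of $P_>\mathcal H$, and let $h_>(\tau)=\sum_{j>\ell}\alpha_j\tau^j$. Define
$$
\delta:=h_>(q),\qquad\kappa:=h_>(1)-h_>(q),\qquad\delta_N:=\delta+\frac\kappa N,\qquad\mathcal A_N:=\frac{\mathcal A+\gamma I}{1+\gamma}.
$$
Both $\delta$ and $\kappa$ are positive. The *bump* of sample $i$ is $b_i=\int K_>(x,\cdot)\,d\nu_i(x)$. We write $Ju=\sum_iu_ib_i$, so that $J=nP_>S^*$, with adjoints taken in $\mathcal H$.

**Proposition 1 (Linearization).**

(a) $\|SJ-\delta_NI\|+\|DJ\|=O_{\mathbb P}(\vartheta)$.

(b) $\|nDP_>D^*-(\kappa/N)I\|=O_{\mathbb P}(\vartheta_-+\sqrt{\vartheta_-/N})$.

(c) Uniformly over $p,p'\in\mathcal P$ of norm one,
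$$
\langle Sp,Sp'\rangle_n=\langle p,\mathcal A_Np'\rangle+o_{\mathbb P}(1),\qquad\langle Dp,Dp'\rangle_n=\langle p,(I-\mathcal A_N)p'\rangle+o_{\mathbb P}(1).
$$

Thus the high-degree part supplies one offset per sample and one per view. The next result describes the bumps on new inputs.

**Proposition 2 (Bumps at test time).** With probability tending to one, $\|Ju\|\asymp\vartheta\|u\|_n$ for all $u$. For any deterministic task $g$,
$$
\sup_{\|u\|_n\le1}|\langle Ju,g\rangle|=O_{\mathbb P}(\vartheta^2).
$$
If $N\to\infty$, then for any deterministic $p\in\mathcal P$ with $\|p\|\lesssim1$,
$$
\sup_{\|u\|_n\le1}|\langle DJu,Dp\rangle_n|=o_{\mathbb P}(\vartheta).
$$

Informally, realizing codes $y\in\mathbb R^n$ with low-degree part $p$ costs $\|y-Sp\|_n^2/\delta_N+\|Dp\|_n^2/s$, where $s\asymp\sigma$. All unit vectors $y$ can be memorized at the same price, up to $O(\vartheta)$. For small $\sigma$, codes that come from a nearly invariant polynomial receive a discount of order $\sigma$. Training selects them when this discount exceeds $\vartheta$.

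### 3.2 Phases I and II: recovery of the optimal features

**Theorem 1 (Feature recovery).** Suppose that $\sigma\gg\vartheta$, and that $a_m-a_{m+1}\ge c$ for some $m\le k$. Then the orthogonal projections in $L^2(\mu)$ satisfy
$$
\big\|\Pi_{\operatorname{span}\{f_1,\dots,f_m\}}-\Pi_{E_m}\big\|\to0.
$$
In particular, $R(\widehat F;g)\le1-\|\Pi_{E_m}g\|^2+o_{\mathbb P}(1)$ uniformly over tasks $g$.

The two phases have the same features but different losses.

**Theorem 2 (Training and population losses).**

(a) If $n\lambda\to\infty$ and $a_k\ge c$, then $\widehat L(\widehat F)$ and $L(\widehat F)$ both equal $\sum_{j\le k}(1-a_j^2)+o_{\mathbb P}(1)$.

(b) If $n\lambda\to0$ and $\sigma\gg\vartheta_-$, then $\widehat L(\widehat F)\to0$.

(c) If $\vartheta\ll\sigma\ll1$, $a_k\ge c$ and $a_2\le1-c$, then $L(\widehat F)\to k-1$, and for $2\le j\le k$,
$$
\|f_j\|=(1+o_{\mathbb P}(1))\,\frac{n\lambda+\kappa/N}{\delta}\cdot\frac{\sqrt{a_j}}{1-a_j}.
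$$

In Phase II, each nonconstant coordinate has size one on the training views and size of order $\sigma$ on new inputs. A linear probe undoes this shrinkage.

### 3.3 Phase III: harmful memorization

**Theorem 3 (Failure below the threshold).** Suppose that $\vartheta_-\ll\sigma\ll\vartheta$ and $a_2\le1-c$. Then $\widehat L(\widehat F)\to0$ and $L(\widehat F)\to k-1$. For every deterministic sequence of tasks $g$,
$$
R(\widehat F;g)\to1.
$$

The condition on $a_2$ cannot be dropped, because exactly invariant polynomials are never lost.

**Proposition 3 (Exact invariance).** If $a_m=1$ and $a_{m+1}\le1-c$ for some $m\le k$, then the conclusion of Theorem 1 holds with no condition on $\sigma$.

### 3.4 The ridgeless solution under disjoint augmentations

For $N\ll1/\vartheta_-$, a *ridgeless solution* is a limit point of global minimizers of (2) as $\lambda\downarrow0$ with the data fixed. Appendix C.6 shows that, with probability tending to one, such limits exist and are minimum-norm zeros of $\widehat L$. Theorems 1 and 3 hold for them with $\sigma=1/N$.

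As an example, split the coordinates of the hypercube into one block of size four and $(d-4)/5$ blocks of size five. Let $g_0=x_1\operatorname{Maj}(x_2,x_3,x_4)$, and let $g_1,g_2,\dots$ be the majorities of the other blocks. A sample is a uniform bit vector $z$. Its views are uniform on $\{x:g_i(x)=z_i\text{ for all }i\}$, and the task is $g_0$.

Different samples have disjoint sets of views. The representation $(1,g_1)$ has zero population loss and is independent of the task. Every linear representation has probe risk one. We take $h(\tau)=e^\tau$, so that $\mathcal H$ contains every function on the hypercube.

**Corollary 1.** In this example, let $n=\lfloor d^{5/2}\rfloor$ and $k\ge2$, and let $\widehat F$ be a ridgeless solution. If $2\le N\ll d^{1/4}$, some linear classifier on $\widehat F$ predicts $g_0$ with error $o_{\mathbb P}(1)$. If $d^{1/4}\ll N\ll d^{1/2}/\log d$, then $R(\widehat F;g_0)\to1$.

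*Proof.* Here $\ell=2$, $\vartheta\asymp d^{-1/4}$ and $\vartheta_-\asymp d^{-1/2}\log d$. Each linear Fourier coefficient of a majority of five bits is $3/8$. The blocks are independent, so Hoeffding's inequality gives Assumption 2 with $q=9/64$.

The operator $\mathcal A$ projects onto the span of the orthonormal products $g_T=\prod_{i\in T}g_i$. The functions $P_\le g_T$ have disjoint Fourier supports, so the nonzero $a_j$ are their squared norms. These take the values $1$, $3/4$, $45/64$ and $(45/64)^2$, and the first two are simple. Hence $E_2=\operatorname{span}\{1,e\}$ with $e=x_1(x_2+x_3+x_4)$. Since $|e|\ge1$ and $\operatorname{sign}e=g_0$, the sign of any $f$ errs with probability at most $\|f-e\|^2$. Apply Theorems 1 and 3. ∎

## 4 Conclusion and future directions

A model that can memorize every sample may still learn the optimal low-degree features, because memorization has nearly the same cost for all codes. The threshold $\vartheta$ measures the accuracy of this symmetry. Our results leave three questions open.

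1. *The remaining ranges.* We do not describe the critical window $\sigma\asymp\vartheta$. Apart from Proposition 3, we make no claim for $\sigma\lesssim\vartheta_-$.
2. *Structured data.* We assume that a single view is uniform. This excludes, for instance, the coordinate-rescaling example of [SAG+22].
3. *Other training procedures.* We treat the spectral loss with weight decay and its ridgeless limit. InfoNCE, unregularized gradient descent and feature learning need other arguments.

## References

- [ABNH23] S. Anagnostidis, G. Bachmann, L. Noci, T. Hofmann. The curious case of benign memorization. ICLR, 2023.
- [CKB+23] V. Cabannes, B. Kiani, R. Balestriero, Y. LeCun, A. Bietti. The SSL interplay: augmentations, inductive bias, and generalization. ICML, 2023.
- [EK10] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
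- [HM23] J. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. ICLR, 2023.
- [HWGM21] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- [JDN+23] W. Ji, Z. Deng, R. Nakada, J. Zou, L. Zhang. The power of contrast for feature learning: a theoretical analysis. JMLR, 2023.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- [KBC+22] B. Kiani, R. Balestriero, Y. Chen, S. Lloyd, Y. LeCun. Joint embedding self-supervised learning in the kernel regime. Preprint, 2022.
- [KRM25] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
- [LCP+26] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv preprint, 2026.
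- [LR20] T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. Ann. Statist., 2020.
- [MJC+14] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab., 2014.
- [MMM22] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Appl. Comput. Harmon. Anal., 2022.
- [SAG+22] N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade, A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.
- [SKZ+23] J. Simon, M. Knutins, L. Ziyin, D. Geisz, A. Fetterman, J. Albrecht. On the stepwise nature of self-supervised learning. ICML, 2023.
- [Tik18] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. IMRN, 2018.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.
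- [WKD+24] W. Wang, M. Kaleem, A. Dziedzic, M. Backes, N. Papernot, F. Boenisch. Memorization in self-supervised learning improves downstream generalization. ICLR, 2024.

## Appendix A. Technical preliminaries

Write $\zeta:=d^{-(\ell+1)}$, so that $\vartheta^2=n\zeta$.

### A.1 The spectrum of the kernel

Let $P_j$ project onto the spherical harmonics, or the multilinear monomials, of degree $j$. Its rank $d_j$ satisfies $d_j\asymp d^j$ for fixed $j$. We use the following standard facts [GMMM21, MMM22].

- We have $K=\sum_jK_j$, where $K_j$ is $\xi_j\ge0$ times the kernel of $P_j$. Also $\sum_j\xi_jd_j=h(1)$ and $\|f\|_{\mathcal H}^2=\sum_j\|P_jf\|^2/\xi_j$.
- The squares of an orthonormal basis of the range of $P_j$ sum to $d_j$ at every point.
- Polynomials of bounded degree satisfy $\|p\|_{L^4}\lesssim\|p\|$.
- For independent $x,x'\sim\mu$ and all $r\ge2$, $\|\tau\|_{L^r}\lesssim\sqrt{r/d}$.

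**Lemma 1.** For fixed $j$, we have $\sup_{i\ge j}\xi_i\lesssim d^{-j}$, and $K_j=\alpha_j\tau^j+O(d^{-1/2})$ uniformly. Hence $K_>=h_>(\tau)+O(d^{-1/2})$, and $\xi_j\asymp d^{-j}$ for $j\le\ell+1$. For $p\in\mathcal P$ and $\varphi\in P_>\mathcal H$,
$$
\|p\|_{\mathcal H}^2\lesssim d^\ell\|p\|^2,\qquad\|\varphi\|^2\le\|\varphi\|_{L^4}^2\lesssim\zeta\|\varphi\|_{\mathcal H}^2. \tag{3}
$$

*Proof.* We have $\xi_i\le h(1)/d_i$. On the sphere $d_i$ is nondecreasing, which gives the first claim. On the hypercube, the kernel $e^{u\tau}$ has eigenvalue $\sinh^i(u/d)\cosh^{d-i}(u/d)$ in degree $i$. The difference between degrees $i$ and $i+2$ is $\sinh^i(u/d)\cosh^{d-i-2}(u/d)$, which has nonnegative Taylor coefficients in $u$. So $\xi_{i+2}\le\xi_i$ for every power of $\tau$, and hence for $h$. The first claim follows here too.

As a function of $x'$, the sum $\sum_{i\le j}(K_i-\alpha_i\tau^i)$ is the projection of $\sum_{i>j}\alpha_i\tau^i$ onto degrees at most $j$. Its $L^2$ norm is at most $h(1)\|\tau^{j+1}\|\lesssim d^{-(j+1)/2}$. By the second fact above, its supremum is $O(d^{-1/2})$. Subtracting consecutive sums gives the expansion of $K_j$. Taking $\tau=1$ gives $\xi_jd_j\to\alpha_j$.

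Only the $L^4$ bound remains. For the part of $\varphi$ of degree below $2\ell+2$, it follows from the third fact. The rest, $\varphi'$, satisfies $\|\varphi'\|_{L^4}^2\le\|\varphi'\|\,\|\varphi'\|_\infty\lesssim\zeta\|\varphi\|_{\mathcal H}^2$. ∎

### A.2 Matrix inequalities

We use two published results.

- [Tik18], with fourth moments and $2n$ samples. Let $X_1,\dots,X_{2n}$ be i.i.d., centered and isotropic in $\mathbb R^n$, with $\mathbb E(a^{\mathsf T}X_1)^4\le B$ for all unit $a$. With probability at least $1-1/n$, $\|\sum_jX_jX_j^{\mathsf T}\|\le C_B(n+\max_j\|X_j\|_2^2)$.
- [MJC+14, Corollary 7.4]. For independent positive semidefinite matrices $Y_i$ and Schatten index $r\ge3$,
$$
\Big(\mathbb E\Big\|\sum_iY_i\Big\|_{S_r}^r\Big)^{1/r}\le2\Big\|\sum_i\mathbb EY_i\Big\|_{S_r}+4r\Big(\sum_i\mathbb E\|Y_i\|_{S_r}^r\Big)^{1/r}.
$$

The second bound is dimension-free, so it extends to trace-class operators by finite-rank compression. From now on fix $r=\lceil\log d\rceil$ and write $[\![Y]\!]=(\mathbb E\|Y\|^r)^{1/r}$. If $Y\succeq0$ has trace $d^{O(1)}$, then $\|Y\|_{S_r}\le\|Y\|^{1-1/r}(\operatorname{Tr}Y)^{1/r}\lesssim\|Y\|+d^{-3}$. Since $n^{1/r}\lesssim1$, any collection of at most $n$ such independent operators satisfies
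$$
\Big[\!\!\Big[\sum_iY_i\Big]\!\!\Big]\lesssim\Big\|\sum_i\mathbb EY_i\Big\|+r\max_i[\![Y_i]\!]+d^{-2}. \tag{4}
$$

We also use decoupling. If a block matrix $\Gamma$ has zero diagonal blocks, then $\Gamma=4\,\mathbb E_T\Gamma_{T,T^c}$. Here $T\subseteq[n]$ is a uniformly random subset, and $\Gamma_{T,T^c}$ keeps only the blocks in $T\times T^c$.

**Lemma 2.** Let $Y_1,\dots,Y_{2n}$ be i.i.d. in $\mathbb R^n$, with $\mathbb E(a^{\mathsf T}Y_1)^4\le1$ for all unit $a$. Then $\mathbb E\|\sum_jY_jY_j^{\mathsf T}\|\lesssim n+\mathbb E\max_j\|Y_j\|_2^2$.

*Proof.* Form $X_j$ by multiplying $Y_j$ by a random sign and adding an independent centered Gaussian vector of covariance $I-\mathbb EY_1Y_1^{\mathsf T}$. Then $X_j$ is centered and isotropic, with bounded fourth moments. By Jensen's inequality it suffices to bound $\mathbb E\|\sum_jX_jX_j^{\mathsf T}\|$.

Apply [Tik18], using $\mathbb E\max_j\|X_j\|_2^2\lesssim n+\mathbb E\max_j\|Y_j\|_2^2$. On the exceptional event, bound the norm by the trace, which has mean $2n^2$ and variance $O(n^3)$. This event contributes at most $2n+O(n^{3/2})n^{-1/2}=O(n)$. ∎

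**Lemma 3.** Let $K'$ be $K_>$ or $K_{\ell+1}$, let $x_1,\dots,x_n$ be i.i.d. from $\mu$, and let $\Delta_{ij}=K'(x_i,x_j)\mathbf 1_{i\ne j}$. Then $\mathbb E\|\Delta\|^2\lesssim\vartheta^2$.

*Proof.* Draw $x_1',\dots,x'_{2n}$ independently from $\mu$ and put $Y_j=(K'(x_i,x_j'))_{i\le n}$. Decoupling gives $\mathbb E\|\Delta\|^2\le16\,\mathbb E\|\sum_jY_jY_j^{\mathsf T}\|$.

For a unit vector $a$, the function $\sum_ia_iK'(x_i,\cdot)$ has squared RKHS norm at most $h(1)+\|\Delta\|$. By (3) and Lemma 2, applied conditionally on the $x_i$,
$$
\mathbb E\|\Delta\|^2\lesssim n\zeta(1+\mathbb E\|\Delta\|)+\mathbb E\max_j\|Y_j\|_2^2.
$$
Given $x'_j$, the variable $\|Y_j\|_2^2$ is a sum of $n$ independent terms. By (3) it has mean $O(n\zeta)$ and variance $O(n\zeta^2)$. The expected maximum over $2n$ indices is therefore $O(n\zeta)$. So $v=\mathbb E\|\Delta\|^2$ satisfies $v\lesssim\vartheta^2(1+\sqrt v)$, which gives $v\lesssim\vartheta^2$. ∎

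## Appendix B. Linearization of the kernel and the bumps

Let $D_i:P_>\mathcal H\to L_0^2(\nu_i)$ be the $i$th component of $D$. On the views of sample $i$, write
$$
K_>=\delta+\kappa\mathbf 1_{\text{same view}}+e_i,
$$
omitting the indicator when $N=\infty$. Let $\varepsilon_i=\|e_i\|_{L^2(\nu_i\otimes\nu_i)}$. The indicator is the kernel of $I/N$ on $L^2(\nu_i)$, so
$$
\|b_i-\delta_N\|_{L^2(\nu_i)}\le\varepsilon_i,\qquad\|D_iD_i^*-(\kappa/N)I\|\le\varepsilon_i. \tag{5}
$$
The function $h_>$ is bounded, and it is smooth near $q$. By Lemma 1, $|e_i|\lesssim|\tau-q|+d^{-1/2}$ on distinct views and $|e_i|\lesssim d^{-1/2}$ on equal views. Assumption 2 and Jensen's inequality give $\|\varepsilon_i\|_{L^{r'}}\lesssim\sqrt{r'/d}$ for all $r'\ge2$. In particular,
$$
[\![\max_i\varepsilon_i]\!]\lesssim\sqrt{\log d/d}\le\vartheta_-. \tag{6}
$$

**Proof of Proposition 1.** *(a)* On the views of sample $j$,
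$$
Ju-\delta_Nu_j=u_j(b_j-\delta_N)+\sum_{i\ne j}u_ib_i.
$$
The squared $L^2(\nu_j)$ norm of the left side, averaged over $j$, is $\|SJu-\delta_Nu\|_n^2+\|DJu\|_n^2$. The first term on the right is controlled by (5) and (6).

For the second term, draw $x_i\sim\nu_i$ independently. Unconditionally these points are i.i.d. from $\mu$. With $\Delta$ as in Lemma 3,
$$
\sum_{i\ne j}u_ib_i(x_j)=\mathbb E[(\Delta u)_j\mid\text{data},x_j].
$$
By Jensen's inequality, its averaged square is at most $\mathbb E[\|\Delta\|^2\mid\text{data}]\,\|u\|_n^2$, simultaneously for all $u$. Lemma 3 and Markov's inequality finish the proof.

*(b)* The operator $nDP_>D^*$ has blocks $D_iD_j^*$. Its diagonal is controlled by (5) and (6). Let $\Gamma$ be its off-diagonal part and put $\Sigma_i=D_i^*D_i$. These operators are i.i.d. with trace at most $h(1)$. By (3), $\|\mathbb E\Sigma_i\|\lesssim\zeta$. By (5) and (6), $B:=[\![\max_i\|\Sigma_i\|]\!]\lesssim1/N+\vartheta_-$.

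Fix $T$ and let $U=\sum_{i\in T}\Sigma_i$. Then
$$
\|U\|\le\max_i\|\Sigma_i\|+\|\Gamma\|,\qquad\|\Gamma_{T,T^c}\|^2=\Big\|\sum_{j\notin T}U^{1/2}\Sigma_jU^{1/2}\Big\|.
$$
Applying (4) conditionally on the samples in $T$ gives, for $j\notin T$,
$$
[\![\Gamma_{T,T^c}]\!]^2\lesssim\vartheta^2(B+[\![\Gamma]\!])+r\,[\![\Sigma_j^{1/2}U\Sigma_j^{1/2}]\!]+d^{-2}.
$$
Applying (4) again, now conditionally on sample $j$, gives
$$
[\![\Sigma_j^{1/2}U\Sigma_j^{1/2}]\!]\lesssim\vartheta^2B+r\,[\![\,\|D_1D_2^*\|^2]\!]+d^{-2}.
$$
We have $\|D_1D_2^*\|^2\le\iint K_>^2\,d\nu_1d\nu_2$ and $|K_>|\lesssim\tau^2+d^{-1/2}$. So $[\![\,\|D_1D_2^*\|^2]\!]\lesssim1/d$ by Jensen's inequality. Decoupling yields
$$
[\![\Gamma]\!]^2\lesssim\vartheta^2[\![\Gamma]\!]+r\vartheta^2B+r^2/d.
$$
Since $r\vartheta^2\lesssim\vartheta_-$ and $r^2/d\lesssim\vartheta_-^2$, we obtain $[\![\Gamma]\!]\lesssim\vartheta_-+\sqrt{\vartheta_-/N}$.

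*(c)* In an orthonormal basis of $\mathcal P$, each of the two forms is an average of $n$ i.i.d. positive semidefinite matrices. Their norms are at most $\dim\mathcal P\lesssim d^\ell$, and their means are the compressions of $\mathcal A_N$ and $I-\mathcal A_N$. The matrix Bernstein inequality bounds both deviations by $O_{\mathbb P}(\sqrt{d^\ell\log d/n})$. ∎

**Proof of Proposition 2.** We have $\|Ju\|_{\mathcal H}^2=n\langle u,SJu\rangle_n$. Together with (3) and Proposition 1(a), this gives $\|Ju\|\lesssim\vartheta\|u\|_n$. The proof of Proposition 1(a) applies equally to $K_{\ell+1}$, and gives $SP_{\ell+1}J\succeq(\alpha_{\ell+1}q^{\ell+1}-o_{\mathbb P}(1))I$. Hence
$$
\|Ju\|^2\ge\xi_{\ell+1}\,n\langle u,SP_{\ell+1}Ju\rangle_n\gtrsim\vartheta^2\|u\|_n^2.
$$

Let $\mathcal K$ be the integral operator of $K_>$ on $L^2(\mu)$. For any deterministic $g\in L^2(\mu)$ we have $\langle b_i,g\rangle=\int\mathcal Kg\,d\nu_i$, so
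$$
\mathbb E\langle b_i,g\rangle^2\le\|\mathcal Kg\|^2\lesssim\zeta^2\|g\|^2. \tag{7}
$$
The Cauchy–Schwarz and Markov inequalities give the second claim.

For the last claim, put $c_{ij}=\operatorname{Cov}_{\nu_j}(b_i,p)$. The squared supremum is $\frac1n\sum_i(\sum_jc_{ij})^2$, whose mean is $\mathbb E(\sum_jc_{1j})^2$. We bound three contributions.

- By (5) and $\|p\|_{L^4}\lesssim1$, $\mathbb Ec_{11}^2\le\mathbb E[\varepsilon_1^2\int p^2d\nu_1]\lesssim1/d$.
- Given $\nu_1$, the other $c_{1j}$ are i.i.d. with mean $\langle b_1,(I-\mathcal A_N)p\rangle$. By (7), this mean has second moment $O(\zeta^2)$.
- We have $c_{12}=\int\varphi\,d\nu_1$, where $\varphi=D_2^*(p-\int p\,d\nu_2)$. By (3) and (5),
$$
\mathbb Ec_{12}^2\le\mathbb E\|\varphi\|^2\lesssim\zeta\,\mathbb E\Big[(\kappa/N+\varepsilon_2)\int p^2d\nu_2\Big]\lesssim\zeta(1/N+d^{-1/2}).
$$

The total is $O\big(1/d+\vartheta^4+\vartheta^2(1/N+d^{-1/2})\big)=o(\vartheta^2)$. ∎

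## Appendix C. Proofs of the main results

We fix the constants in Propositions 1 and 2 so that their bounds hold with probability as close to one as desired. On that event the arguments are deterministic. The event does not involve $\lambda$. A vector error $o(Z)$ is measured in the norm of its own space.

For $t\in(0,1)$ define
$$
\omega(t)=\frac{1-t}{n\lambda},\qquad s(t)=\frac{n\lambda}{t+\gamma}+\frac\kappa N,\qquad\chi(t)=1-\delta_N\omega(t),
$$
$$
\mathcal E_t(f)=\frac{t+\gamma}{n\lambda}\|Df\|_n^2+\frac1n\|f\|_{\mathcal H}^2.
$$
We only use values of $t$ bounded away from zero. For these, $s\asymp\sigma$ and $s/n\ll d^{-\ell}$.

### C.1 Local minimizers and their high-degree part

**Lemma 4.** (i) If $t_j>0$, then $t_j<1$, $Sf_j\ne0$, and
$$
\lambda f_j+(t_j+\gamma)D^*Df_j=(1-t_j)S^*Sf_j. \tag{8}
$$
In particular, $\mathcal E_{t_j}(f_j)=\omega(t_j)\|Sf_j\|_n^2$.

(ii) If $\mathcal E_t(f)\le\omega(t)\|Sf\|_n^2$ on a subspace of dimension $j\le k$, then $t_j\ge t$.

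*Proof.* Let $Q(f,f')=(1+\gamma)\langle Df,Df'\rangle_n+\lambda\langle f,f'\rangle_{\mathcal H}$, a positive definite form. Stationarity of (2) reads $Q(f_j,\cdot)=(1-t_j)G(f_j,\cdot)$. This is (8), and pairing it with $f_j$ gives the rest of (i).

If $\varphi$ is $G$-orthogonal to all the $f_l$, replacing $f_k$ by $f_k+\eta\varphi$ changes (2) by
$$
2\eta^2\big[Q(\varphi,\varphi)-(1-t_k)G(\varphi,\varphi)\big]+O(\eta^4).
$$
The bracket is therefore nonnegative. By stationarity, $\varphi,f_1,\dots,f_k$ are also $Q$-orthogonal. It follows that $Q\ge(1-t_j)G$ on the $G$-orthogonal complement of $f_1,\dots,f_{j-1}$. The hypothesis of (ii) says that $Q\le(1-t)G$ on a subspace that meets this complement nontrivially. Hence $t_j\ge t$. ∎

Applying (ii) to the constant functions, with $t=1-\lambda/\xi_0$, gives
$$
\omega(t_1)\lesssim1/n,\qquad\chi(t_1)\to1. \tag{9}
$$

For $p\in\mathcal P$ and $u\in\mathbb R^n$, set
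$$
w=\Big(\frac{n\lambda}{t+\gamma}+nDP_>D^*\Big)^{-1}(Dp+DJu),\qquad\Phi_t(p,u)=p+Ju-nP_>D^*w.
$$

**Lemma 5.** Suppose that $\sigma\gg\vartheta_-$. Let $f=\Phi_t(p,u)$ and $Z=\|p-P_0p\|+\vartheta\|u\|_n$. Uniformly in $p$ and $u$,
$$
sw=Dp+DJu+o(Z),\qquad Df=\frac{n\lambda}{t+\gamma}\,w, \tag{10}
$$
$$
Sf=Sp+\delta_Nu+O(\vartheta\|u\|_n+\vartheta Z/s), \tag{11}
$$
$$
\|f-p-Ju\|=o(Z), \tag{12}
$$
$$
\mathcal E_t(f)=\|p\|_{\mathcal H}^2/n+\langle u,SJu\rangle_n+\langle w,Dp-DJu\rangle_n. \tag{13}
$$
Every solution $f$ of (8) with $t_j=t$ has this form, with $p=P_\le f$ and $u=\omega Sf$. For all $p'\in\mathcal P$, such a solution satisfies
$$
\langle p,(I-\mathcal A_N)p'\rangle+\langle DJu,Dp'\rangle_n=s\langle u,Sp'\rangle_n+o(\|p\|+Z)\|p'\|. \tag{14}
$$
If $p'$ has mean zero, the error in (14) is $o(Z)\|p'\|$.

*Proof.* By Proposition 1(b), the operator inverted in the definition of $w$ is $s(I+o(1))$. This and direct substitution give (10). In particular, $\|w\|_n\lesssim Z/s$. Since $nSP_>D^*=(DJ)^*$, Proposition 1(a) gives (11). For (12), use (3):
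$$
\|nP_>D^*w\|^2\lesssim\vartheta^2\langle w,nDP_>D^*w\rangle_n\lesssim\vartheta^2Z^2/s=o(Z^2).
$$
In the expansion of $\mathcal E_t(f)$, the terms quadratic in $w$ sum to $\langle w,Dp+DJu\rangle_n$, and the cross term is $-2\langle w,DJu\rangle_n$. This is (13).

For a solution of (8), put $w'=(t+\gamma)Df/(n\lambda)$. Then $f=nS^*u-nD^*w'$, so $P_>f=Ju-nP_>D^*w'$. Applying $D$ to $f=p+P_>f$ shows that $w'=w$. Pairing the equation with $p'$ gives
$$
(s/n)\langle p,p'\rangle_{\mathcal H}+\langle sw,Dp'\rangle_n=s\langle u,Sp'\rangle_n.
$$
Now (3), (10) and Proposition 1(c) give (14). If $p'$ has mean zero, the constant part of $p$ contributes to no term. ∎

**Proof of Theorem 2(b).** Choose $t=1-2n\lambda/\delta_N$, so that $\omega=2/\delta_N$. For $f=\Phi_t(0,u)$, equations (11) and (13) give
$$
Sf=\delta_Nu+o(\|u\|_n),\qquad\mathcal E_t(f)=(\delta_N+o(1))\|u\|_n^2.
$$
Lemma 4(ii) applies to this $n$-dimensional space. With Lemma 4(i), we obtain for all $j\le k$
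$$
\omega(t_j)\le2/\delta_N,\qquad(1-t_j)+\|Df_j\|_n^2\lesssim n\lambda,\qquad\|f_j\|_{\mathcal H}^2\lesssim n. \tag{15}
$$
Thus $\widehat L(\widehat F)\lesssim n\lambda$. The vectors $Sf_j$ are also asymptotically orthonormal. ∎

### C.2 Proof of Theorem 1

Assume $\sigma\gg\vartheta$, and consider the indices $j\le k$ with $a_j\ge c$. These include all $j\le m$. Define
$$
\theta(a)=\frac{1-a}{a+\gamma},\qquad\Theta(t)=\frac{\omega(t)s(t)}{\chi(t)}\quad\text{where }\chi(t)>0.
$$
Both functions are decreasing, and $\theta'\le-1/2$. Since $\omega s=\theta(t)+\omega\kappa/N$, we have $\Theta\ge\theta$.

*Step 1: a lower bound on $t_j$.* Fix $\eta\in(0,c/2)$ and let $a=a_j-\eta$. The function $\Theta$ tends to $0$ as $t\uparrow1$ and to $\infty$ as $\chi\downarrow0$. Hence some $t\in[a,1)$ has $\chi(t)>0$ and $\Theta(t)=\theta(a)$.

Take $p_0\in E_j$ with $\|Sp_0\|_n=1$. Proposition 1(c) gives $\|p_0\|\lesssim1$ and $\|Dp_0\|_n^2\le\theta(a_j)+o(1)$. Let $f=\Phi_t(\chi p_0,\omega Sp_0)$. Here $\omega s=\theta(a)\chi$, so $\omega\vartheta=o(\chi)$ and $Z\lesssim\chi$. By (3), (10), (11) and (13),
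$$
Sf=Sp_0+o(\chi),\qquad s\,\mathcal E_t(f)=s\omega^2\delta_N+\chi^2\|Dp_0\|_n^2+o(\chi^2).
$$
Therefore
$$
s\big(\omega\|Sf\|_n^2-\mathcal E_t(f)\big)\ge\chi^2\big(\theta(a)-\theta(a_j)-o(1)\big)>0.
$$
The map $p_0\mapsto f$ is linear and injective, so Lemma 4(ii) gives $t_j\ge t$. In particular, $t_j\ge c/2$ and $\chi(t_j)>0$. Define $\hat a_j$ by $\theta(\hat a_j)=\Theta(t_j)$. As $\eta$ is arbitrary,
$$
\hat a_j\ge a_j-o(1). \tag{16}
$$

*Step 2: each coordinate is close to an eigenfunction.* Let $f=f_j/\|Sf_j\|_n$, $y=Sf$ and $p=P_\le f$. Evaluate $\omega,s,\chi,\Theta$ at $t_j$. By (16), $\Theta$ is bounded, so again $\omega\vartheta=o(\chi)$. Equation (11) gives $\chi y=Sp+o(\|p\|+\chi)$. It follows that $\chi\lesssim\|p\|$. Then (10)–(12) and Proposition 2 give
$$
\chi y=Sp+o(\|p\|),\qquad\|f-p\|=o(\|p\|),\qquad Df=\rho\,Dp+o(\|p\|), \tag{17}
$$
where $\rho=1-\kappa/(Ns)\in(0,1]$.

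Since $su=\Theta\chi y$, equation (14) and Proposition 1(c) yield
$$
P_\le(I-\mathcal A_N)p=\Theta\,P_\le\mathcal A_Np+o(\|p\|).
$$
Rearranging, and then taking norms in the first relation of (17), we find
$$
P_\le\mathcal Ap=\hat a_jp+o(\|p\|),\qquad\chi^2=(\bar a_j+o(1))\|p\|^2, \tag{18}
$$
where $\bar a_j=(\hat a_j+\gamma)/(1+\gamma)\in[c/2,1]$. In particular, $\|p\|\lesssim1$.

*Step 3: orthogonality.* Attach the index $j$ to the quantities of Step 2, and let $\psi_j=p_j/\|p_j\|$. For $j\ne l$, substitute (17) and (18) into $G(f_j,f_l)=0$. This gives
$$
\Big(\sqrt{\bar a_l/\bar a_j}+\rho_j\rho_l(1-\bar a_l)\|p_j\|\|p_l\|\Big)\langle\psi_j,\psi_l\rangle=o(1).
$$
The coefficient is bounded below, so the $\psi_j$ are asymptotically orthonormal. The $\hat a_j$ are nonincreasing in $j$. The Courant–Fischer principle on $\operatorname{span}\{\psi_1,\dots,\psi_j\}$ gives $a_j\ge\hat a_j-o(1)$. With (16), $\hat a_j=a_j+o(1)$.

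For $j\le m$, the gap and (18) place $\psi_j$ within $o(1)$ of $E_m$. By (17), the functions $f_j/\|f_j\|$ for $j\le m$ are asymptotically orthonormal and lie within $o(1)$ of this $m$-dimensional space. The projections therefore converge. ∎

### C.3 Proof of Theorem 2(a) and (c)

In both cases, Steps 1–3 apply to all $j\le k$.

*(a)* If $n\lambda\to\infty$, then $\omega\to0$, $\chi\to1$ and $\rho\to1$. Hence $\Theta(t_j)=\theta(t_j)+o(1)$, so $t_j=a_j+o(1)$. By (17) and Proposition 1(c), $\|f_j\|^2=G(f_j,f_j)+o(1)=a_j+o(1)$. By (18), both $(1+\gamma)\|Df_j\|_n^2$ and $\langle f_j,(I-\mathcal A)f_j\rangle$ equal $a_j(1-a_j)+o(1)$. The coordinates are asymptotically orthogonal. Each therefore contributes $2a_j(1-a_j)+(1-a_j)^2=1-a_j^2$ to both losses, up to $o(1)$.

*(c)* Now $n\lambda\to0$ and $N\to\infty$. By (15), $\|Sf_j\|_n\to1$ and $s=(1+o(1))(n\lambda+\kappa/N)$. The definitions of $\chi$ and $\Theta$ give $\chi=s/(s+\delta_N\Theta)$. For $j\ge2$, $\Theta=(1-a_j)/a_j+o(1)$ is bounded below, and (18) gives the stated formula for $\|f_j\|$.

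By (9) and (18), $\|f_1\|\to1$. By Theorem 1 with $m=1$, $f_1$ is asymptotically constant. Thus $\widehat F$ approaches $(\pm1,0,\dots,0)$ in $L^2(\mu)$, and $L(\widehat F)\to k-1$. ∎

### C.4 Proof of Theorem 3

Here $n\lambda\to0$ and $N\to\infty$. So (15) holds, the training loss vanishes, and the vectors $y_j=Sf_j$ are asymptotically orthonormal. Write $\omega_j=\omega(t_j)>0$, and $P_\le f_j=\beta_j+p_j$ with $\beta_j$ constant and $p_j$ of mean zero.

Since $s\ll\vartheta$, equation (14) gives, for every mean-zero $p'\in\mathcal P$,
$$
\langle p_j,(I-\mathcal A_N)p'\rangle=-\omega_j\langle DJy_j,Dp'\rangle_n+o(\|p_j\|+\vartheta\omega_j)\|p'\|. \tag{19}
$$
On mean-zero polynomials, the form of $I-\mathcal A_N$ is at least $c/2$. Taking $p'=p_j$ and using $\|DJ\|\lesssim\vartheta$ yields $\|p_j\|\lesssim\vartheta\omega_j$.

Next let $p'$ be the mean-zero solution in $\mathcal P$ of $P_\le(I-\mathcal A_N)p'=P_\le g$. It is deterministic and has bounded norm. Proposition 2 and (19) give $\langle p_j,g\rangle=o(\vartheta\omega_j)$. Also, by (12),
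$$
P_>f_j=\omega_jJy_j+o(\vartheta\omega_j).
$$

Consider $f=\sum_jc_jf_j/\omega_j$ with $\sum_jc_j^2=1$. By the last two estimates and Proposition 2, uniformly in the coefficients,
$$
|\langle f,g\rangle|=o(\vartheta),\qquad\|f-P_0f\|\ge\Big\|J\sum_jc_jy_j\Big\|-o(\vartheta)\gtrsim\vartheta.
$$
Every $f$ in the span of $\widehat F$ therefore satisfies $|\langle f,g\rangle|\le o(1)\|f-P_0f\|$. This proves $R(\widehat F;g)\to1$.

For the population loss, the same bounds give $\|f_j-\beta_j\|\lesssim\vartheta$. Since $\vartheta^2\ll s$, equation (11) gives $\chi(t_j)y_j=\beta_j\mathbf 1+o(1)$, and (15) gives $|\chi(t_j)|\le1$. By (9), $|\beta_1|\to1$ and $y_1=\beta_1\mathbf 1+o(1)$. Pairing with $y_1$ shows that $\beta_j\to0$ for $j\ge2$. Hence $L(\widehat F)\to k-1$. ∎

### C.5 Proof of Proposition 3

For $p\in E_m$ we have $\mathbb E\|Dp\|_n^2=0$, so $D$ vanishes on $E_m$ almost surely. By (3) and Proposition 1(c), $\mathcal E_t(p)\le C(d^\ell/n)\|Sp\|_n^2$ on $E_m$, for a constant $C$. Apply Lemma 4 with $t=1-C\lambda d^\ell$. For $j\le m$ this gives
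$$
t_j\to1,\qquad\|Df_j\|_n\to0,\qquad\|f_j\|_{\mathcal H}^2\lesssim d^\ell.
$$
Proposition 1 gives $\|SP_>\|^2+\|DP_>\|^2\lesssim1/n$. Hence $P_>f_j$ tends to zero in the seminorm of $G$, and by (3) also in $L^2(\mu)$. By Proposition 1(c), the polynomials $p_j=P_\le f_j$ are asymptotically orthonormal, and $\langle p_j,(I-\mathcal A)p_j\rangle\to0$. The gap places them within $o(1)$ of $E_m$. ∎

### C.6 The ridgeless limit

Let $N\ll1/\vartheta_-$. For fixed data in our event, all the estimates above are uniform as $\lambda\downarrow0$. By (8), each $f_j$ lies in the finite-dimensional span of the functions $K(x,\cdot)$ over the training views. By (15), its norm stays bounded, so limit points exist and satisfy $\widehat L=0$. Comparing values of (2) shows that a global minimizer has norm no larger than that of any zero of $\widehat L$. The limit points therefore have minimum norm among these zeros.

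Their coordinates are nonzero, since $G(f_j,f_j)=1$. So the estimates on $f_j/\|f_j\|$ at the end of Section C.2 pass to the limit. The inequality $|\langle f,g\rangle|\le o(1)\|f-P_0f\|$ and the loss estimates in Section C.4 are also preserved under limits. ∎
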